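\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\br}{\bm{r}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bW}{\bm{W}}

\title{A monotone construction of the full replica symmetry breaking functional of the Ising spin glass on random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concetti's full replica symmetry breaking functional is defined through an auxiliary variational problem, which is solved by a quadratic backward stochastic differential equation. We give a short proof of the existence and uniqueness theorem for this equation, for every bounded claim and every Parisi order parameter. An exponential change of variable, centred at the upper bound of the claim, turns the equation into a fixed point problem for an order-preserving map that does not involve the control. The iterates of this map decrease to the solution, and the control is read off at the end from a single bounded martingale. We also recover the discrete replica symmetry breaking recursion and the dependence of the solution on the order parameter.
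\end{abstract}

\section{Introduction}

In Parisi's replica symmetry breaking (RSB) solution of the Sherrington--Kirkpatrick model \cite{SK,Parisi}, the order parameter is a nondecreasing function $x:[0,1]\to[0,1]$. It enters the free energy through a parabolic equation, which can also be read as a stochastic control problem \cite{AC,JT}.

On sparse random graphs, the cavity method \cite{MP} leads to a much larger order parameter. For random regular graphs, Concetti \cite{C17,C19} proposed a full-RSB functional in which the cavity magnetizations are functionals of a Brownian path. The parabolic equation is then replaced by the backward stochastic differential equation (BSDE)
\[
\dd\phi_q=\br_q\cdot\dd\bo_q-\tfrac12x_q|\br_q|^2\,\dd q,\qquad \phi_1=\Psi,
\]
where $\Psi$ is a bounded functional of the Brownian motion $\bo$. The main result of \cite{C19} (Theorems 4.2 and 4.4 there) is that this equation has a unique admissible solution, and that the solution attains the maximum in the associated control problem.

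The difficult part is existence. In \cite{C19} the equation is first solved for step functions $x$. The general case is reached through uniform moment bounds, a formula for the derivative with respect to $x$, stability estimates for both $\phi$ and $\br$, and a passage to the limit. The later version \cite{C25} also proceeds by discrete approximation. Existence can alternatively be drawn from the general theory of quadratic BSDEs. There, Kobylanski \cite{Kob} approximates the generator and proves a stability theorem that gives strong convergence of the controls. Tevzadze \cite{Tev} sets up a contraction in a space of BMO martingales for small terminal values, then splits $\Psi$ into small pieces and changes the measure for each piece. Briand and Elie \cite{BE} combine BMO estimates with Malliavin calculus. Further approaches are given in \cite{BEK,JZ}.

In this paper we construct the solution without approximating $x$, $\Psi$ or the control, and without any contraction or stability estimate. If $|\Psi|\le c$, we change variable by means of
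\[
u(a,y)=\frac{e^{a(y-c)}-1}{a},\qquad a=x_q,\quad y=\phi_q .
\]
This removes the quadratic term, at the price of an integral against $\dd x$. The mixed derivative of $u$ is nonpositive for $y\le c$, and $\dd x$ is a positive measure. These two signs make the new equation a fixed point problem for an order-preserving map of the set of $[-c,c]$-valued processes into itself, and bounded convergence produces a fixed point. The argument uses the monotonicity of $x$, so it does not replace the general theory.

Several ingredients are known. The exponential substitution goes back to Cole and Hopf. Duffie and Epstein \cite{DE} remove a quadratic variation term by a change of variable and obtain a recursion of conditional expectations. Substitutions that linearize special quadratic BSDEs appear in \cite{BEO} and, with dependence on time, in \cite{BDMS}. Iteration between a subsolution and a supersolution is classical \cite{Amann}. Our uniqueness proof is the usual completion of the square, as in \cite[Lemma 4.3]{C19}, and the integration by parts \eqref{parts} is the continuous form of the summation in \cite[Proposition 5.3]{C19}. What we have not found in earlier work is the order-preserving reformulation, which treats all order parameters at once, including those that jump or vanish.

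Section \ref{sec:form} fixes the notation. Section \ref{sec:bsde} states the theorem and proves the maximum property and uniqueness. Section \ref{sec:exist} proves existence. Section \ref{sec:more}, which is not needed for the theorem, derives from it the other principal results of \cite{C19}.

\section{Formulation of the auxiliary problem}\label{sec:form}

Let $\bo$ be an $n$-dimensional Brownian motion on $[0,1]$, with a possibly random starting point, on a probability space $(\Omega,\F,\PP)$. Let $(\F_q)$ be its augmented natural filtration. Fix $p\in[1,\infty)$. We use the following objects.
\begin{itemize}
\item The \emph{claim} $\Psi$ is an $\F_1$-measurable random variable with values in $I=[-c,c]$, where $c<\infty$.
\item The \emph{Parisi order parameter} (POP) is a nondecreasing function $x:[0,1]\to[0,1]$. The further conditions of \cite{C19}, that $x_0=0$ and $x_q>0$ for $q>0$, are not needed.
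\item $S^p$ is the space of real adapted processes $\phi$ with $\E\sup_q|\phi_q|^p<\infty$.
\item $H^p$ is the space of $\mathbb{R}^n$-valued progressively measurable processes $\bv$ with $\|\bv\|_{H^p}^p=\E(\int_0^1|\bv_s|^2\dd s)^{p/2}<\infty$. Processes that agree $\dd s\otimes\dd\PP$-almost everywhere are identified.
\end{itemize}
For $\bv\in H^p$ put
\[
\zeta_q(\bv)=\int_0^qx_s\bv_s\cdot\dd\bo_s-\frac12\int_0^qx_s^2|\bv_s|^2\,\dd s .
\]

\begin{definition}\label{def:D}
The set $D$ of \emph{controls} consists of those $\bv\in H^p$ for which $\zeta_1(\bv)$ is bounded and the Dol\'eans-Dade exponential $e^{\zeta(\bv)}$ is a martingale. Equivalently, the whole process $\zeta(\bv)$ is bounded by a constant. For $\bv\in D$, let $\E^{\bv}$ denote expectation under $\dd\PP^{\bv}=e^{\zeta_1(\bv)}\dd\PP$. The \emph{RSB value process} of $\bv$ is
\[
\Gamma_q(\bv)=\E^{\bv}\Big[\Psi-\frac12\int_q^1x_s|\bv_s|^2\,\dd s\,\Big|\,\F_q\Big]\in[-\infty,c].
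\]
\end{definition}

The auxiliary variational problem is to maximize $\Gamma_q$ over $D$. The full-RSB functional of \cite{C19} is the difference of the mean optimal values at $q=0$ for two bounded claims, a vertex term and an edge term. Their particular form plays no role below.

\section{The backward stochastic differential equation}\label{sec:bsde}

\subsection{Tools from stochastic calculus}

Besides It\^o's formula for c\`adl\`ag semimartingales \cite[Section I.4]{JS}, we use three textbook facts.
\begin{itemize}
\item \emph{Martingale representation} \cite[Section III.4]{JS}. Every $(\F_q)$-martingale has a continuous version, of the form $N_q=N_0+\int_0^q\bm z_s\cdot\dd\bo_s$.
\item \emph{The Burkholder--Davis--Gundy (BDG) inequalities} \cite[Chapter IV]{RY}. For a continuous local martingale $N$, the quantities $\E\sup_q|N_q-N_0|^p$ and $\E\langle N\rangle_1^{p/2}$ are comparable, with constants depending only on $p$.
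\item \emph{Girsanov's theorem} \cite[Chapter VIII]{RY}. For $\bv\in D$, the process $\bW^{\bv}_q=\bo_q-\int_0^qx_s\bv_s\,\dd s$ is a Brownian motion under $\PP^{\bv}$.
\end{itemize}

\subsection{Global maximum and uniqueness}

We study the equation
\begin{equation}\label{bsde}
\phi_q=\Psi-\int_q^1\br_s\cdot\dd\bo_s+\frac12\int_q^1x_s|\br_s|^2\,\dd s .
\end{equation}
It is required to hold almost surely for all $q\in[0,1]$, so $\phi$ is necessarily continuous.

\begin{theorem}\label{main}
For every claim $\Psi$ and every POP $x$, equation \eqref{bsde} has exactly one solution $(\phi,\br)\in S^p\times D$. The solution does not depend on $p$, it satisfies $|\phi|\le c$ and $|\zeta(\br)|\le2c$, and for every $q$
\begin{equation}\label{max}
\phi_q=\Gamma_q(\br)=\max_{\bv\in D}\Gamma_q(\bv)\qquad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}: maximum property and uniqueness]
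Let $(\phi,\br)\in S^p\times D$ be a solution and let $\bv\in D$. Substituting $\dd\bo=\dd\bW^{\bv}+x\bv\,\dd s$ in \eqref{bsde} and completing the square gives
\begin{equation}\label{square}
\Psi-\frac12\int_q^1x_s|\bv_s|^2\,\dd s
=\phi_q+\int_q^1\br_s\cdot\dd\bW^{\bv}_s-\frac12\int_q^1x_s|\br_s-\bv_s|^2\,\dd s .
\end{equation}
The density of $\PP^{\bv}$ is bounded and $\br\in H^1$, so $\int\br\cdot\dd\bW^{\bv}$ is a $\PP^{\bv}$-martingale by BDG. Conditioning on $\F_q$ yields $\Gamma_q(\bv)\le\phi_q$, with equality for $\bv=\br$. This is \eqref{max}. In turn, \eqref{max} determines the continuous process $\phi$, and the martingale part of $\phi$ determines $\br$.
\end{proof}

\begin{remark}
In \cite{C19} the martingale property in Definition \ref{def:D} is used throughout, but it is presented as a consequence of the bound on $\zeta_1(\bv)$. It has to be part of the definition. Take $n=1$ and $x=1$ on $(0,1]$, and let $v_s=(1-s)^{-1}$ until $\zeta(v)$ first reaches $-1$, and $v_s=0$ afterwards. In the time variable $t=q/(1-q)$, the process $\zeta(v)$ is a Brownian motion with drift $-1/2$, stopped at $-1$. The hitting time equals $\int_0^1v_s^2\,\dd s$ and has all moments. Thus $v\in H^p$ and $\zeta_1(v)=-1$, yet $e^{\zeta(v)}$ is not a martingale, and both $(1+\zeta(v),v)$ and $(0,0)$ solve \eqref{bsde} with $\Psi=0$. Non-uniqueness of this kind is known; see \cite{FMW}.
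\end{remark}

\section{Solution of the backward stochastic differential equation}\label{sec:exist}

Changing $x$ at countably many points affects neither \eqref{bsde} nor $D$. We therefore take $x$ right-continuous, so that $\dd x$ is a positive measure on $(0,1]$ with atoms $\Delta x_s=x_s-x_{s-}$.

\subsection{The change of variable}

The smooth function $u(a,y)=\int_0^{y-c}e^{at}\,\dd t$ satisfies, for $y\in I$,
\begin{equation}\label{signs}
\partial_yu=e^{a(y-c)}>0,\qquad \partial_y^2u=a\,\partial_yu,\qquad \partial_y\partial_au=(y-c)\,e^{a(y-c)}\le0 .
\end{equation}
To treat the continuous part and the jumps of $x$ together, set
\[
k_s(y)=\int_0^1\partial_au(x_{s-}+t\Delta x_s,\,y)\,\dd t,\qquad
A_q(Y)=\int_{(0,q]}k_s(Y_s)\,\dd x_s .
\]
The function $k$ is bounded on $(0,1]\times I$. It is continuous in $y$ and, by \eqref{signs}, \emph{nonincreasing in $y\in I$}. Where $x$ is continuous we have $k_s(y)=\partial_au(x_s,y)$, and for every $s$
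\begin{equation}\label{jump}
k_s(y)\,\Delta x_s=u(x_s,y)-u(x_{s-},y).
\end{equation}
Hence, for a continuous semimartingale $Y$, It\^o's formula reads
\begin{equation}\label{ito}
u(x_q,Y_q)=u(x_0,Y_0)+\int_0^qe^{x_s(Y_s-c)}\Big(\dd Y_s+\frac{x_s}2\,\dd\langle Y\rangle_s\Big)+A_q(Y).
\end{equation}
Equation \eqref{bsde} asks that $\dd\phi+\frac x2\,\dd\langle\phi\rangle$ have no drift. We therefore look for a process $\phi$ such that $u(x,\phi)-A(\phi)$ is a martingale.

\subsection{The monotone iteration}

\begin{lemma}\label{fixed}
There are an $I$-valued c\`adl\`ag adapted process $\phi$ with $\phi_1=\Psi$ and a bounded continuous martingale $N$ such that, almost surely,
\begin{equation}\label{fp}
u(x_q,\phi_q)=N_q+A_q(\phi)\qquad\text{for all }q\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
For an $I$-valued progressively measurable process $Y$, let $N(Y)$ be the continuous version of the bounded martingale $\E[u(x_1,\Psi)-A_1(Y)\,|\,\F_q]$. Then
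\begin{equation}\label{T}
N_q(Y)+A_q(Y)=\E\Big[u(x_1,\Psi)-\int_{(q,1]}k_s(Y_s)\,\dd x_s\,\Big|\,\F_q\Big].
\end{equation}
The right side is nondecreasing in $\Psi$ and in $Y$. If both are replaced by the same constant $y\in I$, it equals $u(x_q,y)$, by \eqref{ito} for the constant process. Taking $y=\pm c$, we see that \eqref{T} lies between $u(x_q,-c)$ and $u(x_q,c)$. The left side is right-continuous, so each of these comparisons holds almost surely for all $q$ at once. Consequently
\[
u\big(x_q,(TY)_q\big)=N_q(Y)+A_q(Y)
\]
defines an $I$-valued c\`adl\`ag adapted process $TY$ with $(TY)_1=\Psi$, and the map $T$ preserves order.

Let $Y^0\equiv c$ and $Y^{j+1}=TY^j$. Since $Y^1\le Y^0$, the sequence decreases to an $I$-valued progressively measurable process $Y$. Bounded convergence in \eqref{T} gives $Y_q=(TY)_q$ almost surely, for each $q$. Put $\phi=TY$ and $N=N(Y)$. By Fubini's theorem, almost surely $\phi_s=Y_s$ for $\dd x$-almost every $s$. Hence $A(\phi)=A(Y)$, and \eqref{fp} follows.
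\end{proof}

\subsection{The optimal control}

\begin{proof}[Proof of Theorem \ref{main}: existence]
Take $\phi$ and $N$ from Lemma \ref{fixed}. The relation $w=u(a,y)$ is inverted by $y=c+\int_0^w(1+at)^{-1}\dd t$. This function of $(a,w)$ is smooth where $1+aw>0$, and $1+a\,u(a,y)\ge e^{-2c}$ on $[0,1]\times I$. By \eqref{fp}, $\phi$ is thus a smooth function of the semimartingale $(x,N+A(\phi))$, so it is a semimartingale.

Taking jumps in \eqref{fp} and using \eqref{jump}, we find
\[
u(x_q,\phi_q)-u(x_{q-},\phi_{q-})=u(x_q,\phi_q)-u(x_{q-},\phi_q).
\]
Since $u$ is strictly increasing in $y$, this forces $\phi_{q-}=\phi_q$. So $\phi$ is continuous, and comparing \eqref{ito} with \eqref{fp} gives
\[
\dd\phi_q+\frac{x_q}2\,\dd\langle\phi\rangle_q=e^{x_q(c-\phi_q)}\,\dd N_q .
\]
Write $\dd N_q=\bm z_q\cdot\dd\bo_q$ and define
\begin{equation}\label{control}
\br_q=e^{x_q(c-\phi_q)}\bm z_q .
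\end{equation}
Then $\dd\langle\phi\rangle_q=|\br_q|^2\dd q$, and $(\phi,\br)$ solves \eqref{bsde}.

As $N$ is bounded and $|\br|\le e^{2c}|\bm z|$, BDG gives $\br\in H^p$ for every $p$. Finally, by \eqref{bsde} and integration by parts,
\begin{equation}\label{parts}
\zeta_q(\br)=\int_0^qx_s\,\dd\phi_s=x_q\phi_q-x_0\phi_0-\int_{(0,q]}\phi_s\,\dd x_s .
\end{equation}
Since $|\phi|\le c$, we get $|\zeta_q(\br)|\le2c\,x_q\le2c$. Hence $(\phi,\br)\in S^p\times D$, and Theorem \ref{main} is proved.
\end{proof}

\section{Further properties of the solution}\label{sec:more}

In \cite{C19}, the results of this section are obtained on the way to the theorem. Here they are consequences of it. Throughout, $(\phi,\br)$ is the solution of \eqref{bsde}.

\subsection{The discrete-RSB recursion}

Suppose that $x$ equals a constant $a>0$ on an interval $(q,q')$. Then $a(\phi_{q'}-\phi_q)=\zeta_{q'}(\br)-\zeta_q(\br)$, and the martingale property of $e^{\zeta(\br)}$ gives
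\[
\phi_q=\frac1a\log\E\big[e^{a\phi_{q'}}\,\big|\,\F_q\big].
\]
For a step function $x$ this is the discrete-RSB recursion of \cite[Section 5.1]{C19}.

\subsection{The stationary condition}

Let $p\ge2$ and $x>0$ on $(0,1]$. For $\bv\in D$ put $\pi_q=\Psi-\int_q^1\bv\cdot\dd\bW^{\bv}-\frac12\int_q^1x|\bv|^2\dd s$. In \cite{C19} the control $\bv$ is called \emph{stationary} if $\E^{\bv}[\pi_q\int_q^1\bm h\cdot\dd\bW^{\bv}\,|\,\F_q]=0$ for all $q$ and all $\bm h\in H^p$. The next statement recovers Theorem 4.1 there.

\begin{proposition}
A control $\bv\in D$ is stationary if and only if $\bv=\br$.
\end{proposition}

\begin{proof}
If $\bv=\br$, then $\pi_q=\phi_q$ by \eqref{square}, and the condition holds. Conversely, let $\bv$ be stationary. The process $L=e^{\zeta(\br)-\zeta(\bv)}$ is bounded, and $\dd L=\bm h\cdot\dd\bW^{\bv}$ with $\bm h=Lx(\br-\bv)\in H^p$. Hence $\E^{\br}\pi_0-\E^{\bv}\pi_0=\E^{\bv}[\pi_0(L_1-1)]=0$. With $J=\frac12\int_0^1x|\br-\bv|^2\dd s$, identity \eqref{square} gives
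\[
\pi_0-\phi_0=\int_0^1(\br-\bv)\cdot\dd\bW^{\bv}-J=\int_0^1(\br-\bv)\cdot\dd\bW^{\br}+J .
\]
The two measures agree on $\F_0$, so $\E^{\br}J+\E^{\bv}J=0$, and $\bv=\br$.
\end{proof}

\subsection{Dependence on the POP}

\begin{proposition}\label{stab}
Let $(\tilde\phi,\tilde\br)$ be the solution for the same claim and another POP $\tilde x$, and let $\varepsilon=\|\tilde x-x\|_\infty$. Then
\begin{gather}
|\tilde\phi_q-\phi_q|\le2c^2\varepsilon,\qquad \|\tilde\br-\br\|_{H^p}\le C_{c,p}\,\varepsilon,\label{lip}\\
\Big|\tilde\phi_q-\phi_q-\frac12\,\E^{\br}\Big[\int_q^1(\tilde x_s-x_s)|\br_s|^2\,\dd s\,\Big|\,\F_q\Big]\Big|\le C_c\,\varepsilon^2,\label{der}
\end{gather}
where the constants depend only on their subscripts.
\end{proposition}

\begin{proof}
Let $G(y)=-c+\int_0^{y+c}e^{-\varepsilon t}\dd t$. On $I$ we have $0<G'\le1$, $G''=-\varepsilon G'$ and $0\le y-G(y)\le2c^2\varepsilon$. Put $g=G'(\phi)$. Under the measure associated with $\tilde x$ and $\tilde\br$, the bounded process $G(\phi)-\tilde\phi$ has drift
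\[
-\tfrac12\tilde x\,|g\br-\tilde\br|^2-\tfrac12g\,(x+\varepsilon-g\tilde x)\,|\br|^2\le0 .
\]
It is therefore a supermartingale, with terminal value $G(\Psi)-\Psi\ge-2c^2\varepsilon$. Thus $\phi-\tilde\phi\ge G(\phi)-\tilde\phi\ge-2c^2\varepsilon$. By symmetry, the first bound in \eqref{lip} follows.

From now on $C$ denotes constants depending only on $c$. The martingale in Lemma \ref{fixed} satisfies $|N|\le C$, so \eqref{control} gives $\E[\int_q^1|\br|^2\dd s\,|\,\F_q]\le C$, and likewise for $\tilde\br$. Put $\bm\rho=\tilde\br-\br$ and $R_q=\E[\int_q^1|\bm\rho|^2\dd s\,|\,\F_q]$. It\^o's formula for $(\tilde\phi-\phi)^2$ and the Cauchy--Schwarz inequality yield
\[
R_q\le2c^2\varepsilon\,\E\Big[\int_q^1\big(\varepsilon|\br|^2+|\bm\rho|\,|\br+\tilde\br|\big)\dd s\,\Big|\,\F_q\Big]\le C\varepsilon^2+C\varepsilon\sqrt{R_q},
\]
so $R_q\le C\varepsilon^2$. Writing the $m$-th power as an integral over ordered times and conditioning successively, we obtain the classical energy inequality $\E(\int_0^1|\bm\rho|^2\dd s)^m\le m!\,(C\varepsilon^2)^m$ for every integer $m\ge1$. This proves the second bound in \eqref{lip}.

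Finally, subtracting the two equations and conditioning under $\PP^{\br}$ gives
\[
\tilde\phi_q-\phi_q=\frac12\,\E^{\br}\Big[\int_q^1\Big((\tilde x-x)|\br|^2+(\tilde x-x)\,\bm\rho\cdot(\br+\tilde\br)+x|\bm\rho|^2\Big)\dd s\,\Big|\,\F_q\Big].
\]
The conditional density $e^{\zeta_1(\br)-\zeta_q(\br)}$ is at most $e^{4c}$. The last two terms therefore contribute at most $C(\varepsilon\sqrt{R_q}+R_q)\le C\varepsilon^2$ in absolute value, which is \eqref{der}.
\end{proof}

Estimates \eqref{lip} and \eqref{der} give, for arbitrary POPs, the Lipschitz bounds and the derivative formula of \cite[Theorem 5.6 and Proposition 5.5]{C19}. They also give the convergence of the discrete-RSB solutions \cite[Theorem 5.7]{C19}. Indeed, if $\|x^{(j)}-x\|_\infty\le2^{-j}$, then $\phi^{(j)}\to\phi$ uniformly and $\br^{(j)}\to\br$ in every $H^p$. Moreover $\sum_j\int_0^1|\br^{(j)}-\br|^2\dd s$ has finite mean, so its terms tend to zero almost surely.

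\section{Conclusion}

We have proved existence, uniqueness and optimality of the solution of the auxiliary problem, for all bounded claims and all Parisi order parameters. Existence comes from a single decreasing sequence of processes. The monotonicity of the order parameter is used twice: it makes the iteration preserve order, and it bounds the density of the optimal measure through \eqref{parts}. The discrete-RSB theories and their convergence then follow from the general solution.

\end{document}
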